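# Exact Linear Programming in Polynomial Time with O(M + N + log L) Bits of Working Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A solver embedded in a critical system must avoid numerical failure, and it must fit in a memory area reserved in advance. Exact arithmetic meets the first requirement, but its long numbers work against the second.

This paper gives a deterministic polynomial-time algorithm which solves exactly any linear program with integer data, $M$ constraints, $N$ variables and binary size $L$. With read-only input and write-only output, it uses

$$O\big(N\log(2+M/N)+\log L\big)$$

bits of working memory, linear algebra included. When $N=O(M)$, this is a constant number of bits per constraint, plus a constant number of pointers into the input. The polynomial which bounds the running time has a large degree.

## Foreword

The starting point is Theorem 3 of Chan-Hon-Tong [5]. It solves strict linear feasibility in $\widetilde O(ML)$ Newton steps, with an iterate made of $M$ numerators of $O(L)$ bits. Here, the $O(ML)$ bits of this iterate are replaced by $O(M+\log L)$ bits for the whole computation, in the regime $N=O(M)$ of [5]. The improvement concerns memory. No improvement of the running time is claimed.

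## Notations

$A_i$ is row $i$ of the matrix $A$, and $A_B$ is the submatrix of the rows in $B$. Inequalities between vectors hold entrywise. Logarithms are in base 2 unless stated otherwise. The binary size is $L=1+\sum_a(1+\lceil\log(1+|a|)\rceil)$, where $a$ ranges over all input entries. Rational numbers are pairs of integers, not necessarily coprime.

# 1 Introduction

## 1.1 Linear programming

Given $A\in\mathbb Z^{M\times N}$, $b\in\mathbb Z^M$ and $c\in\mathbb Z^N$, we want an optimal solution of

$$\min_{Ax\ge b}c^Tx, \tag{1}$$

or a certificate of infeasibility or unboundedness. As in [5], the core algorithm treats strict linear feasibility:

$$\text{find } x\in X_A=\{x\in\mathbb Q^N:\ Ax>\mathbf 0\}. \tag{2}$$

We do not assume that $X_A$ is nonempty. The appendix reduces (1) to (2) within the same memory bound.

The time complexity of (1) has progressed quickly. Recent work gives strongly polynomial algorithms (see [16], which improves a 2026 result of OpenAI) and algorithms in matrix multiplication time [23]. Memory has received less attention.

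## 1.2 Memory in critical systems

We use the usual model of space complexity. The input can be read many times but cannot be modified. The output is printed and cannot be read back. Every other bit counts as working memory.

A natural unit of comparison is the description of one basis, which takes about $\log\binom MN\le M$ bits. Exhaustive search needs to remember little more than a basis, but takes exponential time. Polynomial-time methods remember a numerical vector or matrix. Even at one machine word of $\log L$ bits per coordinate, a vector is longer than a basis when $M=\Theta(N)$.

## 1.3 Contribution: polynomial time in the memory of a basis

Throughout the paper, let

$$S=N\log(2+M/N)+\log L .$$

Theorem 3 states that (1) and (2) can be solved exactly and deterministically, in time polynomial in $L$, with $O(S)$ bits of working memory. No assumption is made on rank, degeneracy or conditioning.

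- In all cases, $S=O(M+N+\log L)$.
- If $M\ge 2N$, then $S=\Theta(\log\binom MN+\log L)$.
- If $M=\Theta(N)$ and $L$ is polynomial in $N$, then $S=\Theta(N)$. This is asymptotically too little to store a vector of $N$ words, or even a permutation of the variables.

The main new ingredient is Theorem 2. It shows that the scales of the basic slacks of a polytope, up to polynomial factors, have a description of $O(S)$ bits which can be written and read in the same memory.

## 1.4 Issues with the current state of the art

### 1.4.1 Rounded interior-point methods

Rounding prevents the growth of the iterates, but leaves them long. The iterate of [5] has $O(ML)$ bits, and its Newton matrix has $M^2$ entries of $O(L)$ bits. The strongly polynomial rounding of [11] produces iterates of size $\mathrm{poly}(M)L$.

### 1.4.2 Small-space interior-point methods

The streaming method of [17] uses $\widetilde O(N^2)$ space. The closest work known to us is by Liu, Nguyen and Yang [18, Theorem 3]. For polynomially conditioned matrices with entries bounded by $U$, they solve the standard-form dual of (1) to accuracy $\varepsilon$ in $O(M\log(MUR/(\varepsilon r)))$ bits, where $R$ and $r$ are outer and inner radii. Their algorithm is randomized and much faster than ours. Its memory bound is at least of order $M\log M$, and grows with the required accuracy.

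### 1.4.3 Rescaled Perceptrons

The algorithms of [8, 12, 21] alternate a Perceptron-like routine with a change of scale, and ours belongs to this family. They keep both the Perceptron state and the scaling as numerical objects. To reach $O(S)$ bits, both have to be replaced by combinatorial ones.

## 1.5 Overview

Table 1 summarizes this discussion. Section 2 gives the algorithm and its proof.

| Algorithm | Memory | Restriction |
|---|---|---|
| Exhaustive search | a basis, plus linear algebra | exponential time |
| Self-concordant Perceptron [5] | $O(ML)$ bits, plus linear algebra | |
| Streaming interior point [17] | $\widetilde O(N^2)$ | |
| Linear-space interior point [18] | $O(M\log\frac{MUR}{\varepsilon r})$ bits | randomized, approximate, conditioned input |
| **This paper** | $O(N\log(2+\frac MN)+\log L)$ **bits in total** | time of large polynomial degree |

Table 1: Working memory of algorithms for linear programming.

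# 2 The compact Perceptron

Set

$$n=N+1,\quad m=M+2N+1,\quad \Gamma=2m,\quad \Upsilon=\max(1,\max_{i,j}|A_{ij}|),\quad K=2L+\lceil\log\Gamma\rceil .$$

At step $k\in\{0,\dots,K\}$, let $t_k=2^{-k}\Upsilon$. Let $C=C^{(k)}$ be the $m\times n$ matrix, with rows indexed by $0,\dots,m-1$, which maps $y=(x,\xi)$ to

$$\xi\quad(\text{row }0),\qquad A_ix+t_k\xi\quad(\text{rows }1\le i\le M),\qquad \xi\pm x_j\quad(\text{last }2N\text{ rows}).$$

Define a polytope and its maximal slacks by

$$P_k=\{y:\ Cy\ge\mathbf 0,\ \xi=1\},\qquad u_i=\max_{y\in P_k}C_iy .$$

Since $(\mathbf 0,1)\in P_k\subseteq[-1,1]^n$, we have

$$u_0=1,\qquad 2^{-k}\le u_i\le\Gamma^{L+1}\ \text{ for all }i,\qquad u_i\ge t_k\ \text{ for }1\le i\le M. \tag{3}$$

Averaging one maximizer for each row gives a point $\bar y\in P_k$ with

$$C\bar y\ge u/m=2u/\Gamma. \tag{4}$$

A nonsingular $n\times n$ matrix $E$ is a **frame** for step $k$ if

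$$\|E^{-1}y\|_\infty\le1\ \text{ for all }y\in P_k,\qquad \|C_iE\|_\infty\le6\Gamma^2u_i\ \text{ for all }i. \tag{5}$$

The algorithm, given in Table 2, uses a frame for step $k$ to build a frame for step $k+1$.

## 2.1 Prerequisites of the proof

Call a deterministic routine **lean** if it runs in time $\mathrm{poly}(L)$ with $O(S)$ bits of working memory. Its read-only arguments and its output may have length $\mathrm{poly}(L)$.

**Composition.** A composition of a fixed number of lean routines is lean. When one routine needs a bit of the output of another, it reruns that routine and discards all other output bits.

A loop is also lean if it has polynomially many turns, has a lean body, and carries only $O(S)$ bits from one turn to the next. It may print during each turn. Apart from one recursion analyzed in Lemma 1, all routines below are nested to a fixed depth.

**Arithmetic.** Sums and products of lists of binary integers, and integer division with remainder, are computable in logarithmic space [6, 14]. Hence so are rational arithmetic, comparisons, floors and Chinese remaindering over polynomially bounded primes.

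The coefficients of an integer polynomial can also be read in logarithmic space from its value at a power of two $\zeta$, if they are smaller than $\zeta/2$ in absolute value. One adds $\zeta/2$ to every digit position and reads the digits in base $\zeta$.

**Sets.** A set or multiset of $a\ge1$ elements of $\{0,\dots,m-1\}$ is stored as its cardinality and its successive gaps, in a self-delimiting binary code. By concavity of the logarithm, this takes

$$O(a\log(2+m/a)) \tag{6}$$

bits. This is $O(S)$ when $a=O(N)$.

## 2.2 An overview of the key mechanisms

```
Compact_Perceptron(A)
  for k = 0, ..., K
    if k = 0 then E ← identity
    else (B, d_B) ← Decode(C^(k-1), code)                   (Theorem 2)
         E ← inverse(C^(k-1)_B) · Diag(d_B)
    θ ← t_k on rows 1, ..., M, and 0 on the other rows
    if Test(θ) returns a point (x, 1) then return x         (Lemma 3)
    d ← powers of Γ such that u ≤ d ≤ Γ² u                  (Lemma 3)
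    B ← a basis with scaled tableau bounded by 2            (Lemma 4)
    code ← Encode(C^(k), B, d)                              (Theorem 2)
  return "X_A is empty"
```

Table 2: The compact Perceptron. Only `k` and `code` are carried between steps. Long objects such as $C$, $E$ and $d$ are recomputed whenever one of their bits is needed.

### 2.2.1 Ideas behind the algorithm

In the coordinates given by a frame, the relevant feasibility problems have an inverse polynomial margin, so a Perceptron solves them in polynomial time. We keep its weights equal to the least-squares weights on their support. Only the support then has to be stored. This is an active-set method in the tradition of Wolfe [22], with a parametric insertion as in Goldfarb and Idnani [13].

This routine tolerates polynomial errors in the scaling. It therefore suffices to know the maximal slacks up to powers of $\Gamma$, and only on a basis of locally near-maximal volume. Maximal slacks also underlie the max central path of [1], and such bases go back to Knuth [15].

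Writing down the $n$ exponents would still take $n\log L$ bits. But the large entries of the scaled tableau form a connected graph, and along each link the tableau determines the difference of two exponents up to a constant. Related graphs drive the layering in [10].

A spanning tree of this graph would still take $n\log m$ bits as a list of pointers. We build it in Borůvka rounds, so that the pointers of each round are unique optima of transportation problems. Only the supplies of these problems are stored. The relation between prices and cluster sizes is classical [2], and so is the extraction of a unique optimal matching from a determinant [19].

Finally, determinants must fit in $O(N+\log L)$ bits. Lemma 1 is an auxiliary tool for this purpose. It combines block splitting (as in [3, 7]), Kleene's elimination, Newton's inversion, the register programs of Ben-Or and Cleve [4], and the trace method [9]. Its recursion on two parameters resembles that of [20].

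### 2.2.2 Structure of the proof

- Lemma 1 supplies all the linear algebra.
- Lemmas 2, 3 and 4 construct the next frame. They give Theorem 1 (convergence).
- Lemmas 5 and 6 give Theorem 2 (compression).
- Theorem 3 combines Theorems 1 and 2.

## 2.3 Proof

**Lemma 1:** *The determinant of an integer matrix $X$ of order $\nu=O(N)$, with entries of $\mathrm{poly}(L)$ bits, can be computed in time $\mathrm{poly}(L)$ with $O(N+\log L)$ bits. Consequently, inversion, tests of linear independence, and least squares on independent vectors are lean for $O(N)$ rational vectors.*

*Proof.* We first compute the powers of $X$. Let $h=\lceil\log L\rceil$ and $w=\lceil\nu/h\rceil$. Pad $X$ with zeros and cut it into $h\times h$ blocks $X[a,b]$ of order $w$. Over formal power series in $\zeta$, set $F_0=\zeta X$ and, for $1\le j\le h$,

$$Y_j=(I-F_{j-1}[j,j])^{-1},\qquad F_j[a,b]=F_{j-1}[a,b]+F_{j-1}[a,j]\,Y_j\,F_{j-1}[j,b].$$

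Then $F_j$ is the generating series of the nonempty walks, weighted by $X$, whose interior vertices lie in the first $j$ blocks. This follows by cutting a walk at its interior visits to block $j$. In particular, $F_h=\sum_{l\ge1}\zeta^lX^l$.

Define polynomial approximations, with an upper index $t\ge0$, by $F_0^{(t)}=F_0$, $Y_j^{(0)}=I$ and

$$Y_j^{(t)}=2Y_j^{(t-1)}-Y_j^{(t-1)}\big(I-F_{j-1}^{(t)}[j,j]\big)Y_j^{(t-1)}\qquad(t\ge1),$$

$$F_j^{(t)}[a,b]=F_{j-1}^{(t)}[a,b]+F_{j-1}^{(t)}[a,j]\,Y_j^{(t)}\,F_{j-1}^{(t)}[j,b].$$

They agree with $Y_j$ and $F_j$ modulo $\zeta^{2^t}$. This follows by induction on $t$ and then on $j$, using

$$Y-(2Z-ZY^{-1}Z)=(Y-Z)Y^{-1}(Y-Z).$$

So, for $t=\lceil\log(\nu+1)\rceil$, the coefficients of $F_h^{(t)}$ include $X,\dots,X^\nu$.

Each quantity with indices $(j,t)$ is a formula of constant depth in quantities with smaller $j+t$. Hence each block of $F_h^{(t)}$ is a binary $(+,\times)$ formula of depth $D=O(h+t)=O(\log L)$. Its leaves are $\pm I$ and blocks $\zeta X[a,b]$.

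Its degree is at most $2^D$. Let $\beta\ge2$ bound the sum of the absolute values of all coefficients in a leaf. Then the same sum for the formula is at most $\beta^{2^D}$. Thus it suffices to evaluate the formula at one power of two $\zeta$ with $\mathrm{poly}(L)$ bits. By Chinese remaindering, it suffices to do so modulo each of the first $\mathrm{poly}(L)$ primes $p$.

Use three registers $R_1,R_2,R_3\in(\mathbb Z/p)^w$. For a subformula $\Phi$ and distinct $a,b$, we implement $R_a\leftarrow R_a\pm\Phi R_b$ with no net change to the other registers. A leaf is applied directly, and a sum takes two calls. For a product $\Phi\Psi$, let $R_c$ be the third register and perform

$$R_a\leftarrow R_a\mp\Phi R_c,\quad R_c\leftarrow R_c+\Psi R_b,\quad R_a\leftarrow R_a\pm\Phi R_c,\quad R_c\leftarrow R_c-\Psi R_b .$$

Starting from $R_a=0$ and a unit vector $R_b$, this gives any column of the formula after at most $4^D=\mathrm{poly}(L)$ leaf operations.

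The stack takes $O(1)$ bits per level, because the current subformula can be recomputed from its path to the root. The registers take $O(w\log p)=O(N+\log L)$ bits.

Finally, $\det(I-\zeta X)=\exp(-\sum_{l\ge1}\mathrm{tr}(X^l)\zeta^l/l)$. With the integer polynomial $Q=-\nu!\sum_{l=1}^{\nu}\mathrm{tr}(X^l)\zeta^l/l$, this gives

$$(-1)^\nu\det X=\sum_{a=1}^{\nu}\frac{[\zeta^\nu]\,Q^a}{a!\,(\nu!)^a}.$$

By Section 2.1, this expression is computable from the traces in logarithmic space. The consequences follow by clearing denominators and using Gram matrices and Cramer's rule. □

**Lemma 2:** *Let $H\in\mathbb Q^{m\times n}$, and let $\Lambda\le\mathrm{poly}(L)$ be a positive integer. A lean routine either returns $z$ with $Hz>\mathbf 0$ or reports failure. It succeeds whenever some $z^*\in[-1,1]^n$ satisfies $H_iz^*\ge\|H_i\|_\infty/\Lambda>0$ for all $i$.*

*Proof.* If $H$ has a zero row, report failure. Otherwise set

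$$\kappa=5n^2\Lambda,\qquad G_i=\big\lfloor\kappa H_i/\|H_i\|_\infty\big\rfloor,\qquad a_i=(G_i,4n)^T,\qquad q=(0,\dots,0,1)^T .$$

Then $\|a_i\|_2^2\le n\kappa^2+16n^2\le n^2\kappa^2$.

The state is a set $J$, initially empty. We maintain that the vectors $(a_j)_{j\in J}$ are independent, and that the least-squares coefficients $v_j$ of $q$ on them are nonnegative. In particular, $|J|\le n+1$. Write

$$z=\sum_{j\in J}v_jG_j^T,\qquad \sigma=\sum_{j\in J}v_j,\qquad r=q-\sum_{j\in J}v_ja_j,\qquad f=\|r\|_2^2\le1 .$$

Orthogonality gives $f=r^Tq=1-4n\sigma$. Hence $r=(-z,f)$.

*One round.* If $f<1/2$, report failure. If $Hz>\mathbf 0$, return $z$. Otherwise take the first $i$ with $H_iz\le0$. Then $G_iz\le\|z\|_1\le n$, so

$$a_i^Tr=4nf-G_iz\ge n. \tag{7}$$

Thus $a_i$ is not in the span of $(a_j)_{j\in J}$.

To insert $i$, let $v(t)$ and $r(t)$ be the least-squares coefficients and residual of $q-ta_i$ on the current set $J$. Both are affine in $t$. The function $g(t)=a_i^Tr(t)$ has a slope in $[-\|a_i\|_2^2,0)$. Let $t^*$ be its zero.

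- If $v(t^*)\ge\mathbf 0$, add $i$ to $J$ and end the round.
- Otherwise, among the strictly decreasing coordinates of $v(t)$, take the first one whose zero is smallest. Remove it from $J$, recompute $v(\cdot)$, $r(\cdot)$ and $t^*$, and repeat.

These operations depend only on $J$ and $i$, so no value of $t$ is stored.

*Correctness of a round.* We claim that there is always $t_0\ge0$ with $v(t_0)\ge\mathbf 0$ and $g(t_0)>0$. Initially $t_0=0$ works. If a coordinate is removed, its zero $t_1$ lies in $[t_0,t^*)$, and $v(t_1)\ge\mathbf 0$. Removing a zero coefficient changes neither $r(t_1)$ nor the other coefficients at $t_1$. So the claim persists with $t_0=t_1$.

The round ends after at most $n+1$ removals. The final residual is orthogonal to $a_i$ and to the remaining $a_j$. Therefore $(v(t^*),t^*)\ge\mathbf 0$ is the new vector of least-squares coefficients.

*Number of rounds.* The successive pieces of $r(t)$ form a continuous path, along which $\frac{d}{dt}\|r\|_2^2=-2g$. The function $g$ decreases to zero with slope at least $-\|a_i\|_2^2$. By (7), the round lowers $f$ by at least

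$$g(0)^2/\|a_i\|_2^2\ge\kappa^{-2}.$$

So there are at most $\kappa^2$ insertions. By (6) and Lemma 1, the routine is lean.

*Success.* If $z^*$ exists, then $G_iz^*\ge\kappa/\Lambda-n\ge4n^2$ for all $i$. Hence $n\|z\|_2\ge z^Tz^*\ge4n^2\sigma$, that is, $\|z\|_2\ge1-f$. So $f=\|z\|_2^2+f^2\ge(1-f)^2+f^2\ge1/2$, and failure is never reported. □

**Lemma 3:** *Given a frame $E$ for step $k$, there are lean routines for the following tasks.*

1. *$\mathrm{Test}(\theta)$, for rational $\theta\ge\mathbf 0$ with $\theta_0=0$, either returns $y\in P_k$ with $Cy>\theta$ or fails. It succeeds if $\theta\le u/\Gamma$.*
2. *Compute integers $e_i$, of absolute value $O(L)$, such that $d_i=\Gamma^{e_i}$ satisfies $d_0=1$ and $u\le d\le\Gamma^2u$.*

*Proof.* For the first task, apply Lemma 2 to the rows $H_i=(C_i-\theta_iC_0)E$, with $\Lambda=12\Gamma^3$. If it returns $z$, then $\xi=C_0Ez>0$, and $y=Ez/\xi$ is as required.

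Suppose that $\theta\le u/\Gamma$, and take $z^*=E^{-1}\bar y\in[-1,1]^n$. By (4) and (5),

$$H_iz^*\ge u_i/\Gamma,\qquad \|H_i\|_\infty\le6\Gamma^2(u_i+\theta_i)\le12\Gamma^2u_i .$$

So the routine succeeds.

For the second task, set $e_0=0$. For $i\ge1$ and each integer $l\in[-k-1,L+1]$, run the test with $\theta_i=\Gamma^l$ and all other thresholds zero. By (3), the first test succeeds and the last one fails. Let $l$ be the largest successful value. Its success gives $\Gamma^l<u_i$, and the failure of $l+1$ gives $\Gamma^{l+1}>u_i/\Gamma$. Take $e_i=l+2$. □

A **basis** is a set $B$ of $n$ rows such that $C_B$ is nonsingular. Its tableau $T$ and scaled tableau $W$ have columns indexed by $B$:

$$T=CC_B^{-1},\qquad W_{ij}=T_{ij}d_j/d_i .$$

**Lemma 4:** *Given $d$ as in Lemma 3, a lean routine finds a basis $B$ with $|W_{ij}|\le2$ for all $i,j$. The matrix $E'=C_B^{-1}\mathrm{Diag}(d_B)$ is then a frame for step $k+1$.*

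*Proof.* Start from the rows $\xi$ and $\xi+x_j$. While some $|W_{ij}|>2$, replace $j$ by $i$. This multiplies $|\det(\mathrm{Diag}(d_B)^{-1}C_B)|$ by $|W_{ij}|$. For every basis, this quantity lies between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. So there are polynomially many exchanges, and only $B$ is stored.

Let $C'$ and $u'$ refer to step $k+1$. For $y\in P_{k+1}\subseteq P_k$, the coordinates of $E'^{-1}y$ are $C_jy/d_j\in[0,1]$. This is the first condition in (5).

If $(x,1)\in P_k$, then $(x/2,1)\in P_{k+1}$, and each new slack is at least half of the old one. Hence $u'\ge u/2$.

We have $\|C_iE'\|_\infty\le2d_i\le2\Gamma^2u_i$ and $\|C_0E'\|_\infty\le2$. The only rows which change are $C'_i=C_i-(t_k/2)C_0$ for $1\le i\le M$, and for these $t_k\le u_i$. So every row satisfies $\|C_i'E'\|_\infty\le3\Gamma^2u_i\le6\Gamma^2u'_i$. □

From now on, $d$ and $B$ are those of Lemmas 3 and 4. An entry of $W$ is **strong** if $|W_{ij}|\ge\Gamma^{-7}$.

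**Lemma 5:** *For every partition of $B$ into two nonempty parts, some row of $W$ has a strong entry in each part.*

*Proof.* Suppose not. Name the parts $U$ and $V$ so that row 0 has no strong entry in $U$. Let $\bar z=E'^{-1}\bar y$. By (4) and $u\le d\le\Gamma^2u$,

$$2\Gamma^{-3}\le\bar z_j\le1,\qquad W_i\bar z\ge2\Gamma^{-3},\qquad W_0\bar z=1 .$$

Let $h$ equal $\bar z$ on $U$ and zero on $V$. Put $\eta=n\Gamma^{-7}\le\Gamma^{-6}/2$.

A row with no strong entry in $U$ satisfies $|W_ih|\le\eta$. Any other row has no strong entry in $V$, so it satisfies $W_ih\ge W_i\bar z-\eta\ge-\eta$.

Therefore $z=\bar z+2\Gamma^3h$ satisfies $Wz>\mathbf 0$ and $\xi:=W_0z\le2$. The point $E'z/\xi$ belongs to $P_k$, so $z_j\le\xi u_j/d_j\le2$ for all $j\in B$. But $z_j\ge2\Gamma^3\cdot2\Gamma^{-3}=4$ for $j\in U$, a contradiction. □

For the next lemma, let $\tau$ be a matrix with row and column indices in $\{0,\dots,m-1\}$. Its entries are $-\infty$ or integers of absolute value at most $\mathrm{poly}(L)$.

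A map $\pi$ from a set $J$ of columns to the rows is **priced** if there are real numbers $\lambda_i$ with the following property. For each $j\in J$, the entry $\tau_{\pi(j)j}$ is finite, and $\pi(j)$ is the unique maximizer of $\tau_{ij}-\lambda_i$ over $i\in\pi(J)$.

**Lemma 6:** *If $|J|\le n$, a lean routine recovers a priced map $\pi$ from $\tau$, the set $J$, and the multiset of values of $\pi$. It does not need the prices.*

*Proof.* Let $n_i=|\pi^{-1}(i)|$. Call a map $\sigma$ on $J$ admissible if it has the same multiplicities $n_i$. Its weight is $\sum_j\tau_{\sigma(j)j}$. All admissible maps pay the same total price $\sum_in_i\lambda_i$. Hence $\pi$ is the unique admissible map of maximum weight.

Add a constant to $\tau$ so that its finite entries are nonnegative. Form the square matrix with columns $j\in J$, rows $(i,a)$ for $0\le a<n_i$, and entries

$$X_{(i,a),j}=(j+1)^a\,\zeta^{\tau_{ij}},\qquad\text{where }\zeta^{-\infty}=0 .$$

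Laplace expansion along the groups of rows with equal $i$ gives

$$\det X=\sum_{\sigma\text{ admissible}}\pm\,\zeta^{\mathrm{weight}(\sigma)}\prod_i\mathcal V(\sigma^{-1}(i)).$$

Here $\mathcal V(U)$ is the Vandermonde determinant of the numbers $j+1$, $j\in U$, which is nonzero. So the degree of $\det X$ is the weight of $\pi$.

Now increase one finite entry $\tau_{ij}$ by 1. If $\pi(j)=i$, the degree increases by 1. If $\pi(j)\ne i$, it does not increase, because every other admissible weight was smaller by at least 1. Testing all pairs $(i,j)$ recovers $\pi$.

These polynomials have degree $\mathrm{poly}(L)$ and coefficients of $\mathrm{poly}(L)$ bits. Each is obtained by applying Lemma 1 at a large power of two. □

**Theorem 1:** *Suppose that $(B,d_B)$ is passed exactly from each step of Table 2 to the next. Then the algorithm answers correctly. If $X_A\ne\emptyset$, it stops at a step $k\le\lceil\log(\Gamma/\rho)\rceil\le K$, where*

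$$\rho=\max_{\|x\|_\infty\le1}\ \min_iA_ix/\Upsilon .$$

*Proof.* The identity is a frame for step 0, because $P_0\subseteq[-1,1]^n$ and $\|C_i\|_\infty\le u_i$ at that step. By Lemmas 3 and 4, $E$ is a frame at every later step.

A returned point satisfies $A_ix+t_k>t_k$ for all $i$, so it belongs to $X_A$.

Conversely, suppose that $X_A\neq\emptyset$. Then $u_i\ge\rho\Upsilon$ for $1\le i\le M$ at every step. By Lemma 3, the test succeeds as soon as $2^k\ge\Gamma/\rho$.

It remains to bound $\rho$. Every minor of $(A,\mathbf 1)$ is at most $\prod_i(1+\|A_i\|_1)\le2^L$ in absolute value. By Cramer's rule on a minimal face, the system $Ax\ge\mathbf 1$ has a solution with $\|x\|_\infty\le2^L$. Since $\Upsilon\le2^L$, we get $\rho\ge4^{-L}$. □

**Theorem 2:** *There are two lean routines, Encode and Decode. Given $C$ and the pair $(B,d)$ of Lemmas 3 and 4, Encode prints a string of $O(S)$ bits. Given $C$ and this string, Decode prints $B$ and $d_B$ exactly.*

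*Proof.* The string starts with $B$ and with the exponent $e_j$ of its first element. From $C$ and $B$, both routines can compute

$$\tau_{ij}=\lfloor\log_\Gamma|T_{ij}|\rfloor\qquad(\tau_{ij}=-\infty\text{ if }T_{ij}=0).$$

Let $\omega_{ij}=\tau_{ij}+e_j-e_i=\lfloor\log_\Gamma|W_{ij}|\rfloor$. Since $|W_{ij}|\le2<\Gamma$, all $\omega_{ij}$ are at most 0. The strong entries are those with $\omega_{ij}\ge-7$.

A **link** is a triple $(j,i,j')$ such that $W_{ij}$ and $W_{ij'}$ are both strong. It satisfies

$$e_j-e_{j'}=\tau_{ij'}-\tau_{ij}+\delta,\qquad \delta=\omega_{ij}-\omega_{ij'}\in\{-7,\dots,7\}. \tag{8}$$

We encode a set of links forming a spanning tree on $B$, together with their offsets $\delta$.

*One round.* The links chosen so far divide $B$ into connected classes, initially singletons. Suppose that there are $a\ge2$ classes. Two classes are adjacent if some row has a strong entry in each. By Lemma 5, no class is isolated.

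Choose greedily a maximal independent family of classes. Every class in this family has a neighbor outside it, and every class outside it has a neighbor inside. Of these two families, color the larger one red and the other blue, breaking a tie in a fixed way.

Let $I$ be the set of rows with a strong entry in a blue column. Each red class contains a column with a strong entry in a row of $I$. Let $J$ consist of the first such column of each red class. Define two maps:

- for $j\in J$, $\pi(j)$ is the first $i\in I$ maximizing $\omega_{ij}$;
- for $i\in\pi(J)$, $\pi'(i)$ is the first blue column $j'$ maximizing $\omega_{ij'}$.

Each triple $(j,\pi(j),\pi'(\pi(j)))$ is a link from a red class to a blue class. There is one such link per red class. Adding them creates no cycle and leaves at most $a/2$ classes.

*What is stored.* The map $\pi$ is priced for $\tau$, with prices $e_i+i/m$. The map $\pi'$ is priced for $\tau^T$, with prices $-e_{j'}+j'/m$. The fractional terms implement the choice of the first maximizer.

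For this round, we store the set $J$, the multisets of values of $\pi$ and $\pi'$, and the offsets $\delta$ in the order of $J$. By (6), this takes $O(a\log(2+m/a))$ bits. In round $r=0,1,\dots$ we have $a\le n2^{-r}$. So all rounds together take

$$O\Big(\sum_{r\ge0}n2^{-r}\big(r+\log(2+m/n)\big)\Big)=O\big(n\log(2+m/n)\big)=O(S)$$

bits.

*Decode is lean.* Lemma 6 recovers $\pi$ and $\pi'$ from $\tau$ and the record of their own round. It uses no other round, so the depth of composition does not grow with the number of rounds. This yields the list of all links.

Connectivity in a graph on $B$ can be tested by repeatedly marking neighbors, with $n$ mark bits. A link lies on the tree path from the first element of $B$ to $j$ exactly when its deletion separates them. The same marking gives its orientation on this path. Summing (8) along the path gives $e_j$.

*Encode is lean.* Its loop over rounds carries only the string written so far. It obtains the current classes by decoding the links in that string and marking. The greedy family is stored as a subset of $B$. The sets $I$ and $J$, the two maps and their multiplicities are then computed by scans and composition. □

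**Theorem 3:** *Assume a read-only input and a write-only output. For every $A\in\mathbb Z^{M\times N}$ of binary size $L$, the compact Perceptron prints a rational $x$ with $Ax>\mathbf 0$, or correctly reports that none exists. It is deterministic, performs $O(L)$ steps, runs in time polynomial in $L$, and uses*

$$O\big(N\log(2+M/N)+\log L\big)$$

*bits of working memory in total.*

*Within the same bounds on time and memory, every linear program (1) with integer data can be solved exactly. The output is an optimal primal-dual pair, a Farkas certificate, or a feasible point together with an improving ray.*

*Proof.* By Theorem 2, the code transmits $(B,d_B)$ exactly. So Theorem 1 gives correctness within $K+1=O(L)$ steps.

One step is a fixed composition of Decode, a matrix inversion, the routines of Lemmas 3 and 4, and Encode. All of them are lean. The old code is kept until the new one is complete, and both have $O(S)$ bits. The counter $k$ has $O(\log L)$ bits. So the whole loop is lean.

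The statement about (1) follows from the reductions in the appendix. □

**Remark:** A step of Table 2 solves polynomially many linear systems, whereas a step of [5] solves one. The two step counts therefore do not compare running times. The Gram matrices inverted in Lemma 2 have integer entries at most $n^2\kappa^2=(M+N)^{O(1)}$, independently of $L$. The changes of frame involve long numbers, but these are recomputed and never stored.

## 2.4 Conclusion

With read-only input, exact linear programming is possible in deterministic polynomial time with $O(1)$ bits per constraint and per variable, plus $O(\log L)$ bits. For $M\ge2N$, this is a constant times the length of a basis and a pointer. The price is heavy recomputation, so the algorithm is not proposed as a practical solver.

We prove no matching lower bound. There is, however, a known obstacle to a polynomial improvement, also noted in [18] for linear systems. In a directed graph, $t$ is unreachable from $s$ exactly when the constraints $x_s-x_t\ge1$ and $x_v\ge x_u$, for all arcs $(u,v)$, are feasible. Polynomial time with $N^{1-\varepsilon}\log^{O(1)}L$ bits would therefore improve the long-standing space bound of [3] for directed reachability.

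# APPENDIX

## Reduction to strict linear feasibility

The primal-dual reduction of [5] adds a variable for every constraint, and ordinary bisection stores a long objective value. Neither preserves the bound $O(S)$. The reductions below use classical arguments, arranged so that only sets of rows and counters are stored.

Every call to the compact Perceptron has $N+1$ variables, $O(M+N)$ rows and size $\mathrm{poly}(L)$. Such a call is lean with respect to the original program.

### Deciding feasibility

Consider an integer system $Dx\ge\beta$ in $N$ variables, of binary size $L'$. Put $\varepsilon=2^{-L'}/(N+1)$.

If the system is infeasible, Farkas' lemma shows that

$$\{y\ge\mathbf 0:\ D^Ty=\mathbf 0,\ \beta^Ty=1\} \tag{9}$$

is nonempty. A vertex $y$ of (9) has at most $N+1$ nonzero entries, each at most $2^{L'}$ by Cramer's rule. A solution of $Dx>\beta-\varepsilon\mathbf 1$ would then give $0>1-\varepsilon\mathbf 1^Ty\ge0$.

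So $Dx\ge\beta$ is feasible exactly when the system

$$Dx-(\beta-\varepsilon\mathbf 1)\xi>\mathbf 0,\qquad \xi>0$$

is feasible. After clearing denominators, this is an instance of (2).

### Finding a point described by a set of rows

Let $P=\{x:Ax\ge b\}$. Suppose that $c^Tx$ is bounded below on $P$, and that $Q=P\cap\{c^Tx\le\theta\}$ is nonempty. To find an arbitrary point of $P$, use $c=\mathbf 0$ and $\theta=0$.

Start with $I=\emptyset$ and scan $i=1,\dots,M$. Add $i$ to $I$ if $A_i$ is independent of $A_I$ and some point of $Q$ makes all rows of $I\cup\{i\}$ tight. This scan is lean.

At the end, $\ker A_I=\ker A$. Otherwise take $h\in\ker A_I$ with $Ah\ne\mathbf 0$. Its sign can be chosen so that $c^Th\le0$ and $Ah$ has a negative entry. Indeed, if $c^Th<0$, boundedness forces such an entry, and if $c^Th=0$, both signs are available.

Start from a point of $Q$ tight on $I$, and move along $h$ until a row $i$ with $A_ih<0$ is tight. The point stays in $Q$, and $A_i$ is independent of $A_I$. So the scan would have accepted $i$, a contradiction.

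Boundedness also implies that $c$ is orthogonal to $\ker A$. Hence

$$x_I=A_I^T(A_IA_I^T)^{-1}b_I\qquad(x_\emptyset=\mathbf 0)$$

belongs to $Q$.

### Optimizing

First test whether $P$ is empty. If it is not, test the system $Ah\ge\mathbf 0$, $-c^Th\ge1$. If this system is feasible, the program is unbounded, and the previous routine prints a feasible point and a ray.

Otherwise, start from a feasible $x_I$ given by that routine. All solutions of $A_Ix=b_I$ have the same objective value. By Cramer's rule, this value has denominator at most $2^L$ and absolute value at most $4^L$. The optimum is also such a value, as is seen by taking $\theta$ equal to it. So the optimality gap of $x_I$ is either zero or in $[4^{-L},2\cdot4^L]$.

Find the largest integer $l\in[-2L,2L+1]$ such that $Q$ is nonempty for $\theta=c^Tx_I-2^l$. If there is none, $x_I$ is optimal. Otherwise, replace $I$ by the set obtained for this $\theta$.

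Each replacement at least halves the gap, so there are $O(L)$ of them. Only the old set, the new set and $l$ are stored. The number $\theta$ is recomputed when needed.

### Printing certificates

Let $Dx\ge\beta$ be infeasible. Start with $J=\emptyset$ and scan the rows in decreasing order. Add $i$ to $J$ if the subsystem $\{1,\dots,i-1\}\cup J$ is feasible. The final set $J$ is an inclusion-minimal infeasible subsystem.

By minimality, a vertex of (9) for this subsystem has full support. So the rows $(D_i,\beta_i)$, $i\in J$, are independent. Therefore $|J|\le N+1$ throughout the scan, and the equations in (9) determine the certificate. Lemma 1 prints it.

Applied to $Ax\ge b$, this certifies infeasibility. At an optimal point $x^*$, apply it instead to the infeasible system

$$A_ih\ge0\ \text{ for the rows tight at }x^*,\qquad -c^Th\ge1 .$$

The last row has multiplier 1. The other multipliers give $y\ge\mathbf 0$ with $A^Ty=c$ and $b^Ty=c^Tx^*$, which is an optimal dual solution. This completes the proof of Theorem 3.
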